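# The Exceptional Set of the Bounded Unimodal Maximum Likelihood Estimate

Claude

*Autonomous unpublished manuscript*

## Summary

We consider the maximum likelihood estimate in the class of unimodal densities bounded by $M$, when the true density has a flat top of height less than $M$. With probability one, the set of continuity points at which the estimate fails to converge has infinite Hausdorff measure for the gauge $(\log 1/r)^{-s}$ if $s<2$, and measure zero if $s>2$. This random set almost surely meets any given subset of the flat top of positive Lebesgue measure. Hence the consistency theorem of Crawford and Saunders cannot be strengthened to convergence of the estimates outside a fixed null set.

## 1. Convergence at Points of Continuity

Crawford and Saunders [6] attach to each density $f$ a fixed null set, its exceptional set, and require a sequence tending to $f$ to converge at every other point. Their worked application is the class of unimodal densities bounded by $M$, where the exceptional set consists of the discontinuities. Their consistency theorem is stated in a quotient space, in which densities equal almost everywhere are identified. We ask how much of the pointwise convergence holds for the estimates themselves.

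A function is *unimodal*, with mode $m$, if it is nondecreasing on $(-\infty,m]$ and nonincreasing on $[m,\infty)$. Let $X_1,X_2,\ldots$ be independent with density $f$ and distribution function $F$. Let $f_n$ maximize $\sum_{i\le n}\log g(X_i)$ over unimodal densities $g\le M$, and let $m_n$ be a mode of $f_n$. These and all later maximizers are chosen as measurable functions of the unordered sample. The following is assumed throughout.

**Condition 1.** The density $f$ is unimodal, its maximum is less than $M$, and this maximum is attained on an interval of positive length.

A uniform or trapezoidal density of height less than $M$ is an example. Let $\Pi$ be the interior of the set where $f$ is maximal, and put

$$D=\{x: f\text{ is continuous at }x,\ f_n(x)\not\to f(x)\},$$

$$O(b,t)=\bigcup_{n\ge t}\operatorname{int}\{f_n>b\},\qquad D^*=\Pi\cap\bigcap_{b<M}\bigcap_{t\ge1}O(b,t).$$

On $D^*$ we have $\limsup f_n(x)=M$, so $D^*\subset D$. Because of the interiors, $D^*$ does not depend on which unimodal version of $f_n$ is used.

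Let $H_s$ denote Hausdorff measure for the gauge $(\log 1/r)^{-s}$. Theorems 1 and 2 show that almost surely

$$H_s(D)=0\quad(s>2),\qquad H_s(D^*)=\infty\quad(s<2).$$

Theorem 3 treats fixed sets. We do not determine $H_2(D)$, and we do not treat densities with a single mode.

Spiking of order-restricted likelihood estimates at the mode is well known; see Wegman [14] and Woodroofe and Sun [15]. Bickel and Fan [2] and Birgé [3] study what is lost by estimating the mode. These works concern integrated error, fixed points, or the mode at a given sample size. The set $D$ depends on how the spike *moves* as observations accumulate, and we know of no earlier determination of its size. The exponent 2 reflects the fact that the spike visits about $\log n$ places while the sample size goes from $n$ to $2n$.

Several of our tools have precedents. The description of the likelihood by level sets follows Polonik [13]. Lemma 1 is a counterpart of the logarithmic bounds for unimodal regression in [1] and [5]. The use of hypercontractivity to show that a maximizer moves comes from the theory of disorder chaos [4], and a different restricted hypercontractive inequality, for Poisson processes, is in [11]. The final steps adapt standard arguments for limsup sets [8], [12] and for percolation on trees [9].

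## 2. The Size of the Exceptional Set

After a change of scale and location, $\max f=1<M$ and $F(x)=x$ on $\Pi$. Let $\Pi_d=\{x:[x-d,x+d]\subset\Pi\}$. We regard $U_i=F(X_i)$ as uniform points of the circle $\mathbb T=\mathbb R/\mathbb Z$, which contains $\Pi$.

We write $k=\log n$ and take $n$ large. Constants $C,c>0$ may depend on $f$, $M$ and fixed parameters, but not on $n$. Points and the whole circle count as arcs. The arc $3J$ is concentric with $J$ and three times as long. A *gap* is an arc between neighboring observations.

Let $N(I)$ count the points $U_1,\ldots,U_n$ in $I$. Define the *excess* and the *discrepancy* by

$$e_u(I)=N(I)-un|I|,\qquad \Delta_n(Q)=\sup_{\text{arcs }I\subset Q}|e_1(I)|,\qquad \Delta_n=\Delta_n(\mathbb T).$$

A *profile* $p$ with center $m$ is a measurable family $(I_u)_{1<u\le M}$ of closed arcs containing $m$. Put

$$h_p(y)=\int_1^M 1_{I_u}(y)\frac{du}{u},\qquad \phi_p(y)=h_p(y)-\int_1^M|I_u|\,du,$$

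$$\ell_n(p)=\sum_{i\le n}\phi_p(U_i)=\int_1^M e_u(I_u)\frac{du}{u}.$$

The *best profile* at $m$ takes for each $u$ a longest arc maximizing $e_u$ among arcs containing $m$. Its value of $\ell_n$ is denoted by $Z_n(m)$, and $Z_n(m)\ge0$.

Inside a gap, the maximal excess is a maximum of finitely many affine functions of $m$, and it can only jump upward at the endpoints. Thus $Z_n$ is upper semicontinuous, and on each gap it is largest at an endpoint.

Given a continuous penalty $\psi$ on $\mathbb T$, let $V_n=\max(Z_n-\psi)$. A profile $p$, and also its center $m$, is called *$r$-optimal* if $\ell_n(p)-\psi(m)\ge V_n-r$. When no penalty is mentioned, $\psi=0$.

The estimate defines a profile $p_n$ with center $F(m_n)$. Its arc at level $u$ is the image under $F$ of the closure of $\{f_n>u\}\cup\{m_n\}$.

The first two lemmas are proved in Section 4.

**Lemma 1.** There are events $\Gamma_n$, invariant under rotations and permutations of the sample, with $P(\Gamma_n)\ge1-n^{-3}$, on which the following hold.

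(a) We have $\Delta_n\le C\sqrt{nk}$, and all gaps have length at most $Ck/n$. For fixed $b>1$, every arc with $e_b(I)\ge0$ satisfies $n|I|\le N(I)\le Ck$.

(b) Every profile has $\ell_n(p)\le Ck$. If $\ell_n(p)\ge-C'k$ for a fixed $C'$, then $\int h_p^2\le Ck/n$, and the mean and variance of $\phi_p$ are $O(k/n)$ under both the uniform and the empirical distribution.

**Lemma 2.** Fix $d>0$ with $\Pi_d\neq\emptyset$, and let $\tau=\Delta_n/(nd)$. On $\Gamma_n$:

(a) $\ell_n(p_n)\ge Z_n(x)-3\Delta_n^2/(nd)-1$ for all $x\in\Pi_d$.

(b) If $m_n$ and $x$ lie in an interval $Q\subset\Pi_d$, then
$$Z_n(m_n)\ge Z_n(x)-1-4\tau\big(\Delta_n(Q)+n\tau|Q|\big).$$

(c) $\int(f_n-f)^2\le C\sqrt{k/n}$.

Part (a) shows that $\ell_n(p_n)\ge-Ck$, so Lemma 1(b) applies to $p_n$. The arcs of $p_n$ are nested. Therefore, on $\Gamma_n$ and for fixed $b\in(1,M)$,

$$\text{the arcs of }p_n\text{ at levels }u\ge b\text{ have length at most }Ck/n. \tag{2.1}$$

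Fix $b\in(1,M)$ and $R>0$. Call a point $y$ *pinned* if every $R$-optimal profile has, at some level $u>b$, an arc which either contains $[y-n^{-2},y+n^{-2}]$ or is longer than $1/2$. Let $A_n$ be the event that $\Delta_n\le4\sqrt n$ and the midpoint of some gap is pinned.

The next two lemmas are proved in Sections 5 and 6.

**Lemma 3.** Fix $\eta>0$.

(a) Let $\psi$ have Lipschitz constant at most $\sqrt n$. Divide $\mathbb T$ into equal cells of length at least $n^{-3/4}$, and let $K_r$ count the cells containing an $r$-optimal point. Then $EK_r\le k^\eta e^{C(1+r)}$ for all $r\ge0$, with $C$ independent of $r$, $\psi$ and the partition.

(b) With $\psi=0$ and $b,R$ fixed, $P(A_n)\ge ck^{-\eta}$.

**Lemma 4.** Let $n\le n'$. Let $\xi\in[0,1]$ be a function of $U_1,\ldots,U_n$. Let $\xi'\in(0,1]$ be a symmetric function of $U_1,\ldots,U_{n'}$ which changes by a factor of at most $K$ when one argument is changed. Then
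$$E\xi\xi'\le\sqrt2\,(E\xi)^{1/2}(E\xi')^{1/2+(n'-n)/(8K^2n')}.$$

We begin with the upper bound.

**Theorem 1.** Under Condition 1, almost surely $D\subset\overline\Pi$ and $H_s(D)=0$ for every $s>2$.

**Proof.** Almost surely $\Gamma_n$ holds for all large $n$, so $f_n\to f$ in $L^2$. Let $x$ be a continuity point of $f$. Since $f_n(x)\ge\min(f_n(x'),f_n(x''))$ whenever $x'<x<x''$, we get $\liminf f_n(x)\ge f(x)$.

Suppose $f(x)<1$, with $x$ to the left of $\Pi$, say. For small $\epsilon$ and large $n$ there are points $x<x'<x''$ with $f_n(x')\le f(x)+\epsilon<f_n(x'')$. Unimodality then gives $f_n(x)\le f(x)+\epsilon$. Thus $D\subset\overline\Pi$, and $\limsup f_n>1$ on $D\cap\Pi$.

Fix $0<\eta<1$. Divide the block $2^q\le n<2^{q+1}$ into $O(q^{1+\eta})$ windows of at most $2^qq^{-1-\eta}$ consecutive integers. Divide $\mathbb T$ into $\lceil q^\eta\rceil$ equal arcs $Q$, and separately into cells of length $2^{-\lfloor q/2\rfloor}$. Rotate both partitions through an independent uniform angle, on which we condition. With each $Q$ associate the penalty $\psi=2^{q/2}\operatorname{dist}(\cdot,Q)$.

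*The mode is nearly optimal.* We use two almost sure bounds for the uniform empirical process. The law of the iterated logarithm gives $\Delta_n=O(\sqrt{n\log\log n})$. For $a_n=(\log n)^{-\eta/2}$, the oscillation theorem of [10] gives
$$\sup_{|I|\le a_n}|e_1(I)|=O\big(\sqrt{na_n\log\log n}\big).$$
Hence the last term in Lemma 2(b), applied to $3Q$, tends to zero. Outside $3Q$ we have $Z_n-\psi<0$ by Lemma 1(b). It follows that almost surely, for large $n$,

$$m_n\in Q\cap\Pi_{2d}\ \Longrightarrow\ m_n\text{ is 2-optimal for the penalty of }Q. \tag{2.2}$$

*The maximum does not rise much in a window.* Fix $Q$ and a window with last element $n'$ and length $w$. Let $p$ be the best profile at a maximizer of $Z_{n'}-\psi$. For $n$ in the window,
$$V_n\ge V_{n'}-\sum_{n<i\le n'}\phi_p(U_i).$$

Condition on an unordered sample in $\Gamma_{n'}$. Then $U_{n'},U_{n'-1},\ldots$ are drawn from it without replacement. Let $S_j$ be the centered sum of the first $j$ resulting values of $\phi_p$. By Lemma 1(b), the centering amounts to $O(q^{-\eta})$ for $j\le w$, and $w$ times the variance of one term is $O(q^{-\eta})$. Each centered term is bounded by $\log M$.

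The sequence $S_j/(n'-j)$ is a martingale. Also, the expectation of a convex function of $S_w$ is at most its value under sampling with replacement [7, Theorem 4]. Doob's inequality and Bennett's bound on the moment generating function therefore give, for $\lambda>0$,
$$P\Big(\max_{j\le w}S_j>\rho\Big)\le e^{-\lambda\rho/2}Ee^{\lambda S_w}\le\exp\big(-\lambda\rho/2+Cq^{-\eta}M^\lambda\big).$$
Take $M^\lambda=q^\eta$ and $\rho=10\eta^{-1}\log M$. Then the event
$$\mathcal B=\{V_n<V_{n'}-\rho-1\text{ for some }n\text{ in the window}\}$$
has probability $O(q^{-5})$.

*Counting the cells visited.* Let $\mathcal F_n$ be generated by $U_1,\ldots,U_n$. Call a cell *marked*, for this $Q$ and this window, if at some time $n$ in the window it contains a 2-optimal point, $\Gamma_n$ holds, and $P(\mathcal B\mid\mathcal F_n)\le1/4$.

At the first such time, take the best profile at such a point. By Lemma 1(b) and Chebyshev's inequality, with conditional probability at least $3/4$ its value falls by at most 1 up to time $n'$. So with conditional probability at least $1/2$ the cell contains a $(\rho+4)$-optimal point at time $n'$.

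The expected number of marked cells is therefore at most $2EK_{\rho+4}\le Cq^\eta$, by Lemma 3(a). Summing over the arcs $Q$ and the windows,

$$E(\text{number of cells marked in block }q)\le Cq^{1+3\eta}. \tag{2.3}$$

By Doob's inequality, $P(\mathcal B\mid\mathcal F_n)$ ever exceeds $1/4$ with probability $O(q^{-5})$. This is summable over arcs, windows and blocks. In view of (2.2), almost surely the cell of $m_n$ is marked whenever $n$ is large and $m_n\in\Pi_{2d}$.

Now let $x\in D\cap\Pi$. There are rationals $d>0$ and $b>1$ such that $x\in\Pi_{3d}$ and $f_n(x)>b$ infinitely often. At those times $|m_n-x|\le Ck/n$ by (2.1). Thus

$$x\text{ lies in }3J\text{ for a marked cell }J\text{ in infinitely many blocks.} \tag{2.4}$$

By (2.3), the sum of the gauge over all these arcs $3J$, for $q$ large, has expectation at most $C\sum_q q^{1+3\eta-s}$. This is finite if $3\eta<s-2$, and so $H_s(D)=0$. ∎

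For the lower bound we approximate Lebesgue measure $\mu$ on $\mathbb T$ by measures carried by the spikes. Fix $1<s<2$. For a signed measure $\sigma$ put
$$\|\sigma\|^2=\sum_{j\ge1}j^{s-1}\sum_{J\in\mathcal D_j}\sigma(J)^2,$$
where $\mathcal D_j$ is the partition into dyadic arcs of length $2^{-j}$. This norm comes from an inner product, and $\|w\mu\|\le C\|w\|_{L^2}$ for any function $w$.

**Lemma 5.** Fix $b\in(1,M)$ and $d>0$ with $\Pi_{2d}\ne\emptyset$. Almost surely there are nonnegative measures $\bar\nu_q$, each with a bounded density, such that $\|\bar\nu_q-\mu\|\to0$. Moreover, for each $t$ and all large $q$, the restriction of $\bar\nu_q$ to $\Pi_{2d}$ is carried by $O(b,t)$.

**Proof.** Choose $\eta>0$ so that $\gamma=1-(1+\eta)(s-1+4\eta)>0$. Let $R=75/d+3$ and $n_i=\lceil\exp(i^{1+\eta})\rceil$. *Stage $i$*, for $i$ large, consists of the times $n_i\le n<2n_i$. At these times $k\sim i^{1+\eta}$.

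For stage $i$, replace the first $2n_{i-1}$ observations by fresh independent uniform points. A tilde will refer to this modified sample. The modified samples of different stages are independent.

On $\tilde A_n$, let $Y_n$ be the pinned midpoint whose gap begins at the observation of least index, and let $S_n=(Y_n-n^{-2},Y_n+n^{-2})$. By rotation invariance, $Y_n$ is uniform given $\tilde A_n$.

Let $\tilde p_n$ be the best profile at a maximizer $\tilde m_n$ of $\tilde Z_n$. On $\tilde A_n$, its arcs above level $b$ have length at most $4n^{-1/2}/(b-1)$, because their excess is nonnegative. One of them contains $S_n$, so

$$|\tilde m_n-Y_n|\le Cn^{-1/2}. \tag{2.5}$$

*Return to the original sample.* Call $n$ *regular* if $\Gamma_n$ holds, $|\Delta_n-\tilde\Delta_n|\le\sqrt n$, and $|\ell_n(p)-\tilde\ell_n(p)|\le1$ for both $p=p_n$ and $p=\tilde p_n$.

Each of these two profiles is a symmetric function of one of the two samples. Given that unordered sample, passing to the other removes a random subsample of size $2n_{i-1}$ and adds as many independent points. Lemma 1(b), Chebyshev's inequality and the standard bound $E\Delta_m^2\le Cm$ give
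$$P(n\text{ is not regular})\le\epsilon_i:=Ci^{1+\eta}n_{i-1}/n_i.$$
The numbers $\epsilon_i$ decrease faster than any power of $i$.

Suppose that $n$ is regular, $\tilde A_n$ holds, and $S_n$ meets $\Pi_{2d}$. Then $\Delta_n\le5\sqrt n$, and $\tilde m_n\in\Pi_d$ by (2.5). Lemma 2(a) gives
$$\tilde\ell_n(p_n)\ge\ell_n(p_n)-1\ge\ell_n(\tilde p_n)-75/d-2\ge\tilde V_n-R.$$
Since $Y_n$ is pinned and (2.1) excludes long arcs, we conclude that

$$f_n>b\ \text{ on }S_n. \tag{2.6}$$

*The spike moves.* For a dyadic arc $J\in\mathcal D_j$ with $j\le j_0=\lfloor\frac13\log_2n_i\rfloor$, put
$$\xi_{n,J}=\exp\Big\{\theta\Big(\sup_{3J}\tilde Z_n-\tilde V_n\Big)\Big\}.$$
Here $\theta$ exceeds the constant of Lemma 3(a) by 1. That lemma and rotation invariance give
$$E\xi_{n,J}\le3\cdot2^{-j}\sum_{r=0}^\infty e^{-\theta r}EK_{r+1}\le Ck^\eta2^{-j}.$$

Changing one observation changes $\tilde Z_n$ by at most $\log M$. So Lemma 4 applies with $K=M^{2\theta}$, and for $n,n'$ in stage $i$,

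$$E\xi_{n,J}\xi_{n',J}\le Ck^{2\eta}\,2^{-j}\,2^{-cj|n-n'|/n_i}. \tag{2.7}$$

By (2.5), $\xi_{n,J}=1$ whenever $\tilde A_n$ holds and $S_n$ meets $J$.

*The measures.* Let
$$\mu_i=\frac1{n_i}\sum_{n_i\le n<2n_i}\frac{1_{\tilde A_n}}{P(A_n)}\,\mathrm{Unif}(S_n).$$
These measures are independent and have mean $\mu$. Lemma 3(b) and (2.7) give
$$E\sum_{J\in\mathcal D_j}\mu_i(J)^2\le Ck^{4\eta}/j\qquad(j\le j_0).$$

The left side decreases with $j$, so it is at most $Ck^{4\eta-1}$ for $j_0<j\le9j_0$. For larger $j$, the bound on the density of $\mu_i$ shows that it is at most $Ck^{2\eta}n_i^22^{-j}$. Hence
$$E\|\mu_i\|^2\le Ck^{s-1+4\eta}\le Ci^{1-\gamma}.$$
By independence, the average of $\mu_i$ over $2^q\le i<2^{q+1}$ has expected squared distance $O(2^{-\gamma q})$ from $\mu$. These averages therefore converge to $\mu$ almost surely.

Form $\nu_i$ by deleting from $\mu_i$ the terms for which $n$ is not regular. Since $\|\mathrm{Unif}(S_n)\|^2\le Ck^s$, we have $E\|\mu_i-\nu_i\|\le Ck^{\eta+s/2}\epsilon_i$, which is summable. Let $\bar\nu_q$ be the average of $\nu_i$ over $2^q\le i<2^{q+1}$. Then $\bar\nu_q\to\mu$ almost surely, and (2.6) gives the last assertion. ∎

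**Theorem 2.** Under Condition 1, almost surely $H_s(D^*\cap Q)=\infty$ for every $0<s<2$ and every nondegenerate interval $Q\subset\Pi$.

**Proof.** Fix $1<s<2$, a closed dyadic interval $Q\subset\Pi_{2d}$, and numbers $b_t\uparrow M$ in $(1,M)$. Work on the event that the conclusion of Lemma 5 holds for every $b_t$.

Starting from $w_0=1_Q$, we construct nonnegative dyadic step functions $w_t$ whose closed supports satisfy
$$\operatorname{supp}w_t\subset O(b_t,t)\cap\operatorname{supp}w_{t-1}.$$

Multiplication by a fixed dyadic step function is bounded in our norm. Hence, with $\bar\nu_q$ given by Lemma 5 for $b_t$, we have $w_{t-1}\bar\nu_q\to w_{t-1}\mu$. For large $q$ the measure $w_{t-1}\bar\nu_q$ has a bounded density which vanishes almost everywhere outside the open set $O(b_t,t)\cap\operatorname{int}\operatorname{supp}w_{t-1}$. Approximate this density in $L^2$ by a nonnegative dyadic step function $w_t$ with closed support in that open set. We can arrange that
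$$\|w_t\mu-w_{t-1}\mu\|\le2^{-t-2}|Q|.$$

The norms of the measures $w_t\mu$ are then bounded. Since $|\sigma(\mathbb T)|\le\sqrt2\|\sigma\|$ for any $\sigma$, their masses are bounded away from zero and infinity. Let $\sigma$ now be a weak limit point. It is nonzero, and its compact support lies in $D^*\cap Q$. Each dyadic arc $J$ lies in the interior of $3J$, so the portmanteau theorem and Fatou's lemma give $\|\sigma\|<\infty$.

Let $J_j(x)\in\mathcal D_j$ contain $x$. For $\sigma$-almost every $x$ we have $\sum_jj^{s-1}\sigma(J_j(x))<\infty$. Since $\sigma(J_j(x))$ decreases, $\sup_jj^s\sigma(J_j(x))<\infty$.

Restrict $\sigma$ to a set of positive measure on which this supremum is bounded. The restriction gives mass at most $C(\log1/r)^{-s}$ to every interval of small length $r$. Therefore $H_s(D^*\cap Q)>0$. Letting $s$ increase to 2 through a sequence proves the theorem. ∎

## 3. Application to Fixed Exceptional Sets

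Call a set $B$ *thin of order $s$* if its $r$-neighborhood has Lebesgue measure $O((\log1/r)^{-s})$ as $r\downarrow0$.

**Theorem 3.** Assume Condition 1, and let $B$ denote a nonrandom subset of $\Pi$.

(a) If $B$ has positive Lebesgue measure, then $D^*\cap B\ne\emptyset$ almost surely.

(b) If $B$ is thin of some order $s>2$, then almost surely $f_n(x)\to f(x)$ for all $x\in B$.

(c) For each $s<2$ there is a compact $B$, thin of order $s$, which meets $D^*$ with positive probability.

**Proof.** (a) Passing to a subset, we may assume that $B$ is a compact subset of some $\Pi_{2d}$, and that each nonempty relatively open part of $B$ has positive measure. Fix a rational $b\in(1,M)$ and an open interval $Q$ with rational endpoints which meets $B$.

In the proof of Lemma 5, the events $\tilde A_{n_i}\cap\{Y_{n_i}\in B\cap Q\}$ are independent. Their probabilities are at least $ci^{-\eta(1+\eta)}$, so infinitely many of them occur. All but finitely many $n_i$ are regular. By (2.6), every $O(b,t)$ meets $B\cap Q$. Thus each $O(b,t)\cap B$ is open and dense in $B$, and Baire's theorem applies.

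(b) In the proof of Theorem 1 the partitions were rotated at random. The centers of the marked cells of block $q$ therefore form a rotation invariant point process. By (2.3), the probability that $3J$ meets $B$ for one of these cells $J$ is $O(q^{1+3\eta-s})$. Choose $3\eta<s-2$, and use (2.4) and the Borel–Cantelli lemma.

(c) We may take $s>1$. Independently of the sample and of one another, retain the closed dyadic arcs of level $j\ge2$ with probability $((j-1)/j)^s$, and retain those of level 1. Let $B_j$ be the union of the arcs of level $j$ that are retained together with all their ancestors.

The sequence $j^s|B_j|$ is a nonnegative martingale, so it is almost surely bounded. Thus $B_\infty=\bigcap B_j$ is almost surely thin of order $s$.

Condition on the sample, and take $Q$ and $\sigma$ from the proof of Theorem 2. The variable $j^s\sigma(B_j)$ has mean $\sigma(\mathbb T)>0$ and second moment at most $C\|\sigma\|^2$. Hence the probability that $B_j$ meets the support of $\sigma$ is bounded below in $j$. By compactness, $B_\infty$ meets $D^*\cap Q$ with positive probability. Fubini's theorem supplies a realization of $B_\infty\cap Q$ with the required properties. ∎

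**Corollary to Theorem 3.** Under Condition 1, for any fixed null set $B_f$,
$$P\big(f_n(x)\to f(x)\text{ for all }x\notin B_f\big)=0.$$
Nevertheless $f_n(x)\to f(x)$ almost surely at each fixed $x\in\Pi$.

**Proof.** Apply (a) to $\Pi\setminus B_f$, and (b) to $\{x\}$. ∎

## 4. Appendix, Reduction to the Circle

**Proof of Lemma 1.** Let $\Gamma_n$ be the event that, for every profile, $h=h_p$ satisfies

$$\Big|\sum_i h(U_i)-n\!\int\! h\Big|\le C_0\Big(\sqrt{kn\!\int\! h^2}+k\Big),\qquad \sum_i h(U_i)^2\le C_0\Big(n\!\int\! h^2+k\Big). \tag{4.1}$$

We show that $P(\Gamma_n)\ge1-n^{-3}$ for a suitable $C_0$.

Fix a multiple $z$ of $1/n$. Partition the circle into the arc within distance $2/n$ of $z$, given index 0, and the arcs on either side at distances in $(2^j/n,2^{j+1}/n]$, given index $j\ge1$. The last arcs are cut off at the antipode. For a piece $T$ of index $j$, define $W_T\ge0$ by
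$$\Delta_n(T)=\sqrt{2^jW_T}+W_T.$$

For a Poisson process of intensity $n$ in place of the sample, these $O(k)$ variables are independent. The maximal form of Bernstein's inequality gives $P(W_T>x)\le Ce^{-cx}$. Hence $\sum_TW_T\le Ck$ except with probability $n^{-5}$. Take a union over $z$ and condition on there being exactly $n$ points, an event of probability at least $cn^{-1/2}$. For our sample, the bound then holds for every $z$ except with probability $n^{-3}$.

Given a profile with center $m$, choose $z$ within $1/n$ of $m$. Let $a_T\le\log M$ be the $du/u$ measure of the levels at which $I_u$ meets $T$.

If $T$ has index $j\ge1$, an arc through $m$ which meets $T$ extends at least $2^{j-1}/n$ on one side of $m$. Thus $a_T\le h(m+y)+h(m-y)$ for $2^{j-2}\le ny\le2^{j-1}$. Squaring and integrating gives
$$\sum_T2^{j}a_T^2\le C\Big(n\int h^2+1\Big).$$

An arc meets $T$ in at most two intervals. So the left sides of (4.1) are at most $2\sum_Ta_T\Delta_n(T)$ and $\sum_Ta_T^2(n|T|+\Delta_n(T))$, respectively. The Cauchy–Schwarz inequality now gives (4.1).

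Applying (4.1) to profiles with $I_u=I$ for all $u$ gives $|e_1(I)|\le C(\sqrt{kn|I|}+k)$. Part (a) follows.

For (b), put
$$\delta=-\int\phi_p=\int_1^M(u-1)|I_u|\frac{du}{u}.$$
Since $u-1\ge\log u$, the integral of $(u-1)\,du/u$ over a subset of $(1,M]$ of $du/u$ measure $h$ is at least $h^2/2$. Hence $\delta\ge\frac12\int h_p^2$, and (4.1) gives
$$\ell_n(p)\le C(\sqrt{kn\delta}+k)-n\delta.$$
Thus $\ell_n(p)\le Ck$, and $\ell_n(p)\ge-C'k$ forces $n\delta\le Ck$. The two means of $\phi_p$ are $-\delta$ and $\ell_n(p)/n$. Its variances equal those of $h_p$, which are controlled by $\int h_p^2\le2\delta$ and (4.1). ∎

**Proof of Lemma 2.** For an interval $I$ of the line, let $e^X_u(I)=\#\{i:X_i\in I\}-un|I|$. Let $G_x(u)$ be its maximum over compact intervals containing $x$, and let $G(u)=\max_xG_x(u)$. Since $f\le1$,
$$e_u^X(I)\le e_u(F(I)),\qquad \Big|e_u^X(I)-n\int_I(f-u)\Big|\le\Delta_n.$$

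For an integrable unimodal $g$ with $0\le g\le M$, put
$$\Lambda(g)=\sum_i\log g(X_i)-n\int g=\int_0^M\big[e_u^X(\{g>u\})-n1_{\{u<1\}}\big]\frac{du}{u}.$$

The longest intervals attaining $G_x(u)$ shrink as $u$ grows. They are therefore the level sets of a step function $g_x$, which maximizes $\Lambda$ among such functions with mode $x$. We have $\Lambda(g_x)=c_n+\Phi(x)$, where $c_n=\int_0^1(G-n)\,du/u$ is finite and
$$\Phi(x)=\int_0^1(G_x-G)\frac{du}{u}+\int_1^MG_x\frac{du}{u}.$$

*The constraint on total mass.* Let $\alpha=\int g_x$ and fix $b\in(1,M)$. By Lemma 1(a), the set $\{g_x>b\}$ contains at most $Ck$ observations.

Multiplying $g_x$ by a constant slightly below 1 cannot increase $\Lambda$, so $\alpha\le1$. Neither can multiplying it on $\{g_x<M\}$ by a constant slightly above 1, so $n\alpha\ge n-Ck$.

The function $\min(M,g_x/\alpha)$ has mass at most 1. Raising it to $M$ on a suitable interval about $x$ makes it a density in our class. Its log likelihood is at least
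$$\sum_i\log g_x(X_i)+(n-Ck)(1-\alpha)\ge\Lambda(g_x)+n-Ck^2/n.$$
Hence $\Lambda(f_n)\ge\Lambda(g_x)-1$. Using the level set formula for $\Lambda(f_n)$, we obtain, for every $x$,

$$\min\{\ell_n(p_n),\Phi(m_n)\}\ge\Lambda(f_n)-c_n\ge\Phi(x)-1. \tag{4.2}$$

*Comparison of $\Phi$ and $Z_n$.* Let $x\in\Pi_d$, and let $G_x^\circ(u)$ be the maximal excess over arcs containing $x$. For $u>1$ we have $0\le G_x\le G_x^\circ\le\Delta_n$. For $u>1+\tau$, an arc of nonnegative excess is shorter than $d$, so $G_x=G_x^\circ$.

Now let $u<1$, and let $I$ be an interval not containing $x$, say to its left. There are two cases.

- If $f\le u$ on $I$, then $e_u^X(I)\le\Delta_n$, while $G_x\ge\max\{0,2nd(1-u)-\Delta_n\}$.
- Otherwise, extending $I$ to $x+d$ adds at least $nd(1-u)-\Delta_n$ to its excess.

Thus $0\le G-G_x\le\Delta_n$, and $G=G_x$ for $u\le1-\tau$. Consequently

$$Z_n(x)-\Phi(x)=\int_{1-\tau}^1(G-G_x)\frac{du}{u}+\int_1^{1+\tau}(G_x^\circ-G_x)\frac{du}{u}. \tag{4.3}$$

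This lies between 0 and $3\tau\Delta_n$, and (a) follows from (4.2).

Let $|u-1|\le\tau$. Extending an interval or arc from one point of $Q$ to another costs at most $\Delta_n(Q)+n\tau|Q|$ in excess. So $G_x(u)$ and $G^\circ_x(u)$ vary by at most this amount as $x$ ranges over $Q$. Together with (4.2) and (4.3), this gives (b).

For (c), note that $\Phi\ge-Ck$ on $\Pi_d$, and that $G(u)\le\Delta_n$ for $u>1$. By (4.2),
$$\int_0^M\big[G(u)-e_u^X(\{f_n>u\})\big]\frac{du}{u}\le C(k+\Delta_n).$$
The integrand is nonnegative, so $du/u$ may be replaced by $du/M$. Then use $G(u)\ge e^X_u(\{f>u\})$, and replace each excess by its population value, with error at most $\Delta_n$. This yields
$$\frac n2\int(f_n-f)^2=n\int_0^M\Big[\int_{f>u}(f-u)-\int_{f_n>u}(f-u)\Big]du\le C(k+\Delta_n).\qquad∎$$

## 5. Appendix, Inserting Observations

A nearly optimal spike can be made decisively optimal by inserting a few observations into it. We compare the number of ways of doing this with the number of ways of undoing it.

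We need two facts about the best profile $(I_u)$ at a point. First, if an arc $I$ meets $I_u$, then $e_u(I\setminus I_u)\le0$, because $I\cup I_u$ is a competitor. Hence

$$e_u(I)\le N(I_u). \tag{5.1}$$

Second,

$$I_u\subset I_v\qquad\text{whenever }u>v>1+2\Delta_n/n. \tag{5.2}$$

Indeed, both arcs are then shorter than $1/2$, so their intersection is an arc. Optimality gives $e_u(I_u\setminus I_v)\ge0$, and hence $e_v(I_u\setminus I_v)\ge0$. Since $I_v$ is a longest maximizer, $I_u\cup I_v=I_v$.

**Proof of Lemma 3.** For part (a), fix any $b\in(1,M)$. Since $K_r\le n=e^k$, we may assume $r\le k$. For part (b), take $r=R$, $\psi=0$ and any admissible partition. Put
$$L=\lceil1/\eta\rceil,\qquad\epsilon=\frac{\log(M/b)}{4L},\qquad u_l=\sqrt{bM}\,e^{2l\epsilon},\qquad v_l=u_le^{-\epsilon},$$
so that $u_L=M$. Also put
$$a=\min\{1/4,\epsilon/(16M)\},\qquad t=\lceil2(r+1)/\epsilon\rceil,\qquad n'=n+2t.$$

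*The insertion.* Let $x=(x_1<\cdots<x_n)$ be the ordered sample in $[0,1)$. Let $w_1,\ldots,w_{2t}$ be independent and uniform on $[a/n,2a/n]$, with sum $W$. Multiply all $n+1$ spacings of $x$ by $1-W$, and insert the spacings $w_1,\ldots,w_{2t}$ immediately after $x_j$. Call the resulting ordered sample of size $n'$ $T_j(x,w)$. Its points of ranks $j+1,\ldots,j+2t$ are called *new*. Primes will refer to this sample, with the same penalty $\psi$.

For fixed $j$, the map $T_j$ is injective with Jacobian $(1-W)^n$. Moreover
$$\frac{n'!}{n!}\Big(\frac an\Big)^{2t}(1-W)^n\ge e^{-Ct}.$$
Hence every nonnegative function $\omega$ of an ordered uniform sample of size $n'$ satisfies

$$E\omega\ge e^{-Ct}\,E\,\omega(T_j(x,w)). \tag{5.3}$$

Let $\pi:\mathbb T\to\mathbb T$ collapse the inserted arc to $x_j$ and undo the scaling elsewhere. It moves points by at most $W$, so it changes $\psi$ by $o(1)$. Since $n'W\le8at\le2t$, we have $n'(1-W)\ge n$.

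Let $\nu(I)$ count the new points in an arc $I$. Comparing counts and lengths gives

$$e'_u(I)\le e_u(\pi I)+\nu(I), \tag{5.4}$$

$$e'_u(\pi^{-1}I)\ge e_u(I)+2t\big(1_I(x_j)-u|I|-4au\big), \tag{5.5}$$

and also $\Delta'\le\Delta_n+5t$.

*Where to insert.* Suppose $x\in\Gamma_n$, and consider a cell containing an $r$-optimal point. One endpoint $m$ of the gap containing that point is $(r+1)$-optimal, because gaps have length $O(k/n)$.

Let $(I_u)$ be the best profile at $m$, and let $\sigma_l=N(I_{u_l})$. By (5.2) and Lemma 1(a),
$$1\le\sigma_L\le\cdots\le\sigma_0\le Ck.$$
So there is an $l\in\{1,\ldots,L\}$ with

$$\sigma_{l-1}\le Ck^\eta\sigma_l. \tag{5.6}$$

We insert after any one of the $\sigma_l$ observations $x_j\in I_{u_l}$.

*The effect of insertion.* By (5.2), $x_j\in I_u$ for $1+2\Delta_n/n<u\le u_l$. Also $|I_u|\le\min\{1,\Delta_n/(n(u-1))\}$, so $\int_1^M|I_u|\,du=o(1)$. Integrating (5.5) gives
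$$V'\ge V_n-r-1+2t(\log u_l-\epsilon/3)-o(1).$$

On the other hand, by (5.4), the penalized value of any profile $(I'_u)$ for the enlarged sample is at most
$$V_n+\int_1^M\nu(I_u')\frac{du}{u}+o(1).$$
Since $2r+2\le t\epsilon$, every $r$-optimal profile for the enlarged sample satisfies

$$\int_1^M\nu(I'_u)\frac{du}{u}>2t\log v_l>2t\log\sqrt{bM}. \tag{5.7}$$

If $\nu(I'_u)\le t$ for all $u>b$, the integral would be at most $2t\log\sqrt{bM}$. So some $I'_u$ with $u>b$ contains more than $t$ new points. This arc contains the gap between the two middle new points, or else has length at least $1-W$. That gap has length at least $a/n$. In part (b), its midpoint is therefore pinned.

*The number of ways back.* For each sample of size $n'$, let $(I^*_u)$ be the best profile at a chosen maximizer of $Z_{n'}-\psi$. For the sample $T_j(x,w)$, relations (5.7) and (5.2) show that $I^*=I^*_{v_l}$ contains a new point.

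Thus $\pi I^*$ contains $x_j$, which lies in $I_{u_{l-1}}$. Using $e'_{v_l}(I^*)\ge0$, then (5.4), then (5.1), we get

$$(1-e^{-\epsilon})N'(I^*)\le e'_{u_{l-1}}(I^*)\le e_{u_{l-1}}(\pi I^*)+2t\le\sigma_{l-1}+2t. \tag{5.8}$$

For an arbitrary sample of size $n'$, define $\omega_{j,l}=1/N'(I^*_{v_l})$ if $I^*_{v_l}$ contains a point of rank between $j+1$ and $j+2t$, and $\omega_{j,l}=0$ otherwise. Each point accounts for at most $2t$ values of $j$, so

$$\sum_{j=1}^n\sum_{l=1}^L\omega_{j,l}\le2tL. \tag{5.9}$$

By (5.6) and (5.8), the $\sigma_l$ insertions chosen for one cell have total weight at least $c/(tk^\eta)$. The observations used lie within $Ck/n$ of that cell, so each is used for at most two cells. Hence, for $x\in\Gamma_n$ and every $w$,
$$\sum_{j,l}\omega_{j,l}(T_j(x,w))\ge\frac{cK_r}{tk^\eta}.$$

Take expectations and apply (5.3) and (5.9). This gives
$$E[K_r;\Gamma_n]\le Ct^2e^{Ct}k^\eta.$$
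The complement of $\Gamma_n$ contributes at most $n^{-2}$, and (a) follows.

For (b), $t$ is a constant. Restrict $x$ to $\Gamma_n\cap\{\Delta_n\le3\sqrt n\}$, which has probability at least $1/2$ by the Dvoretzky–Kiefer–Wolfowitz inequality. All the chosen insertions then produce samples in $A_{n'}$. Repeat the last calculation with the weights $\omega_{j,l}1_{A_{n'}}$ and use $K_r\ge1$. The result is $2tL\,P(A_{n'})\ge ck^{-\eta}$, which proves (b). ∎

## 6. Appendix, A Correlation Inequality

Resampling coordinates of a nonatomic product space is not hypercontractive on general functions. It is hypercontractive on functions which change by a bounded factor in each coordinate. In the proof of Lemma 5, that property comes from the bound $M$.

**Proof of Lemma 4.** Put $\rho=n/n'$ and $\beta=2-(1-\rho)/(2K^2)$. For a function $g$ of one variable, let $Tg=\sqrt\rho\,g+(1-\sqrt\rho)Eg$.

Suppose $0<\sup g\le K\inf g$, and normalize so that $1\le g\le K$. For positive $v$, the entropy $\operatorname{Ent}v=E[v\log(v/Ev)]$ is at most $\operatorname{Var}(v)/Ev$. Therefore, for $1\le q\le2$,
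$$\frac d{dq}\|g\|_q^2=\frac2{q^2}\|g\|_q^{2-q}\operatorname{Ent}(g^q)\le\frac2{q^2}K^{2-q}(qK^{q-1})^2\operatorname{Var}g\le2K^2\operatorname{Var}g.$$
Integrating from $\beta$ to 2 gives
$$\|Tg\|_2^2=\|g\|_2^2-(1-\rho)\operatorname{Var}g\le\|g\|_\beta^2.$$

This extends to several variables by induction. Let $T_1$ apply $T$ in the first coordinate $y$, and let $T'$ apply it in each of the remaining coordinates $z$. Averaging over $z$ preserves the ratio bound in $y$. The one-variable inequality, Minkowski's inequality and the induction hypothesis give, in turn,
$$\|T_1T'\xi'\|_2\le\big\|\,\|T'\xi'\|_{L^\beta(y)}\big\|_{L^2(z)}\le\big\|\,\|T'\xi'\|_{L^2(z)}\big\|_{L^\beta(y)}\le\|\xi'\|_\beta.$$

Let $a_j=\|E(\xi'\mid U_1,\ldots,U_j)\|_2^2$, which increases with $j$. The operator $T^2$ keeps a coordinate with probability $\rho$ and integrates it out otherwise. By the symmetry of $\xi'$,
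$$\|T_1T'\xi'\|_2^2=Ea_S,$$
where $S$ is binomial with parameters $n'$ and $\rho$.

The mean $n$ of $S$ is an integer, so it is also a median. Hence
$$a_n\le2\|\xi'\|_\beta^2\le2(E\xi')^{2/\beta}.$$
Finally, $E\xi\xi'\le(E\xi)^{1/2}a_n^{1/2}$ by the Cauchy–Schwarz inequality, and $1/\beta\ge1/2+(1-\rho)/(8K^2)$. ∎

## References

[1] Bellec, P. C., Sharp oracle inequalities for least squares estimators in shape restricted regression, arXiv:1510.08029.

[2] Bickel, P. J. and Fan, J., Some problems on the estimation of unimodal densities, *Statist. Sinica*, 6, 1996.

[3] Birgé, L., Estimation of unimodal densities without smoothness assumptions, *Ann. Statist.*, 25, 1997.

[4] Chatterjee, Sourav, *Superconcentration and Related Topics*, Springer, 2014.

[5] Chatterjee, Sabyasachi and Lafferty, J., Adaptive risk bounds in unimodal regression, arXiv:1512.02956.

[6] Crawford, G. B. and Saunders, S. C., *Non-Parametric Maximum Likelihood Estimation*, Mathematical Note No. 326, Boeing Scientific Research Laboratories, 1963.

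[7] Hoeffding, W., Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, 58, 1963.

[8] Khoshnevisan, D., Peres, Y. and Xiao, Y., Limsup random fractals, *Electron. J. Probab.*, 5, 2000.

[9] Lyons, R., Random walks and percolation on trees, *Ann. Probab.*, 18, 1990.

[10] Mason, D. M., Shorack, G. R. and Wellner, J. A., Strong limit theorems for oscillation moduli of the uniform empirical process, *Z. Wahrsch. Verw. Gebiete*, 65, 1983.

[11] Nourdin, I., Peccati, G. and Yang, X., Restricted hypercontractivity on the Poisson space, *Proc. Amer. Math. Soc.*, 148, 2020.

[12] Persson, T. and Reeve, H. W. J., A Frostman-type lemma for sets with large intersections, and an application to Diophantine approximation, *Proc. Edinb. Math. Soc.*, 58, 2015.

[13] Polonik, W., The silhouette, concentration functions and ML-density estimation under order restrictions, *Ann. Statist.*, 26, 1998.

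[14] Wegman, E. J., Maximum likelihood estimation of a unimodal density function, *Ann. Math. Statist.*, 41, 1970.

[15] Woodroofe, M. and Sun, J., A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing, *Statist. Sinica*, 3, 1993.
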